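# Optimal cross-validation in density estimation over large collections of models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leave-$p$-out cross-validation (Lpo) is known to be efficient for selecting a projection density estimator from suitable polynomial collections of models. We determine how large the collection may be. Efficiency is understood in probability, and the oracle risk is assumed to be of larger order than $1/n$.

An oracle inequality with an explicit failure probability is proved for every square-integrable density on $[0,1]$. For models whose sup-norm is controlled by their risk, it yields a growth condition on the number of models that depends on the density. This condition is also necessary: if the permitted growth violates it, there is a collection on which no choice of $p$ is efficient.

Four exact thresholds are then obtained for homogeneous models of dimension $O(n)$, of which at most $e^{G(D)}$ have dimension at most $D$. Lpo with $p=o(n)$ is efficient for all such collections and all square-integrable densities if and only if $G(D)=o(\sqrt D)$, and no selection rule goes further. For bounded densities the condition for Lpo is $G(D)=o(\sqrt D\log D)$. A median version of two-fold cross-validation then reaches $G(D)=o(D)$, which is best possible.

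**AMS 2000 subject classifications:** Primary 62G09; secondary 62G07, 60E15.

**Keywords and phrases:** Cross-validation, leave-$p$-out, density estimation, model selection, oracle inequality, median of means.

## 1. Introduction

### 1.1. Model selection

Let $\{\hat s_m\}_{m\in\mathcal M_n}$ be estimators of a density $s$, computed from $n$ observations. The quality of a selection rule $\hat m$ is measured by
$$\mathcal E_n(\hat m)=\frac{\|s-\hat s_{\hat m}\|^2}{\inf_{m\in\mathcal M_n}\|s-\hat s_m\|^2}.$$
An oracle inequality bounds this ratio with large probability. The rule is called *efficient* if $\mathcal E_n(\hat m)\to1$ in probability.

The non-asymptotic theory of Birgé and Massart (1997) and Barron et al. (1999) shows that such bounds depend on the number of competing models. With the $L^2$ loss they also depend on the peaks of $s$ (Birgé, 2014).

### 1.2. Cross-validation

Least-squares cross-validation (CV) is due to Rudemo (1982) and Bowman (1984). Stone (1984) proved its asymptotic optimality for kernel estimators of bounded densities.

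Our starting point is Theorem 3.1 of Celisse (2014). It gives an oracle inequality for leave-$p$-out (Lpo) with projection estimators, with leading constant $(1+o(1))\,n/(n-p)$. It requires regular models, a collection of polynomial size, dimensions $O(n/(\log n)^2)$, a model of dimension about $\sqrt n$, two-sided polynomial bounds on the bias, and an oracle risk much larger than $(\log n)^2/n$.

Arlot and Lerasle (2016, Theorem 5), who also cover $V$-fold methods, and Lerasle et al. (2016, Theorem 3.1) treat general finite collections and bounded densities. Their remainder terms are of order $(\log\operatorname{Card}\mathcal M_n)^2/n$. For resampling penalties, Lerasle (2012) allows unbounded densities and counts models by risk level, an idea that we borrow. His Assumption [V] involves sup-norms on all sums of two models, and a term $(\log n)^\gamma$ with $\gamma>1$.

These works contain sufficient conditions of square-root type on the logarithm of the number of models. To our knowledge, neither the exact range of validity of Lpo nor that of the best selection rule has been identified.

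### 1.3. Main contributions

Theorem 3.1 is an oracle inequality for all $s\in L^2$ and all $p$, with none of the six restrictions above. Its failure probability is explicit and reflects the shape of the peaks of $s$. Corollary 3.1 specializes it to regular models and contains Celisse's theorem.

Theorem 3.2 shows, separately for each $s\in L^2$, that the resulting growth condition is necessary and sufficient for efficiency over all regular collections of that growth. In the counterexamples, every value of $p$ fails.

Theorem 3.3 compares Lpo with arbitrary selection rules, for homogeneous models of dimension $O(n)$. Over $L^2$, Lpo has the widest possible range. Over bounded densities it does not, and we construct a CV rule that does.

All efficiency statements assume that $n$ times the oracle risk tends to infinity. Section 2 sets up the framework and Section 3 gives the main results. Technical proofs are in Appendix A, and the classical inequalities we use are in Appendix B.

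## 2. Cross-validation and risk estimation

### 2.1. Statistical framework

#### 2.1.1. Notation

The variables $X_1,\dots,X_n$, $n\ge2$, are i.i.d. with law $P$ and density $s\in L^2([0,1])$. Note that $\|s\|\ge1$. We write $P_n$ for the empirical measure, $\nu_n=P_n-P$, and $|A|$ for the Lebesgue measure of $A$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Order the points of $\{s>0\}$ by decreasing value of $s$, breaking ties from left to right. Since $P$ has no atoms, initial segments give nested *peak sets* $A(u)$, $0<u\le1$, with $P(A(u))=u$. Set $\mu(u)=|A(u)|$, which is the smallest measure of a set of probability $u$. Then
$$s\le u/\mu(u)\ \text{ outside }A(u),\qquad u/\|s\|_\infty\le\mu(u)\le u.\tag{1}$$

#### 2.1.2. Projection estimators

A model $S_m$ is spanned by $D_m\ge1$ bounded, real, orthonormal functions $\varphi_\lambda$. Define
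$$K_m(x)=\sum_\lambda\varphi_\lambda(x)\varphi_\lambda\in S_m,\qquad\phi_m(x)=\|K_m(x)\|^2,\qquad\hat s_m=\frac1n\sum_{i=1}^nK_m(X_i).$$
The mean $s_m$ of $\hat s_m$ is the orthogonal projection of $s$ onto $S_m$. Every $t\in S_m$ satisfies $t^2\le\phi_m\|t\|^2$.

We multiply all errors by $n$ and write
$$b_m=n\|s-s_m\|^2,\qquad Z_m=n\|\hat s_m-s_m\|^2,\qquad v_m=\mathbb EZ_m=P\phi_m-\|s_m\|^2,$$
$$L_m=n\|s-\hat s_m\|^2=b_m+Z_m,\qquad r_m=\mathbb EL_m=b_m+v_m.$$
Let $N_n(r)=\operatorname{Card}\{m\in\mathcal M_n:r_m\le r\}$. We assume throughout that $r_m>0$ and that $N_n(r)$ is finite for every $r$. The collection itself may be infinite. Set $r_n^*=\min_mr_m$.

### 2.2. Leave-$p$-out cross-validation

The Lpo criterion $\hat R_p(m)$ is the average, over all test sets $e$ of size $p$, of $\|t\|^2-\frac2p\sum_{i\in e}t(X_i)$, where $t$ is the estimator trained without $e$. Proposition 2.1 of Celisse (2014) states that
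$$\hat R_p(m)=\frac1{n(n-p)}\sum_\lambda\Big[\sum_i\varphi_\lambda^2(X_i)-\frac{n-p+1}{n-1}\sum_{i\ne j}\varphi_\lambda(X_i)\varphi_\lambda(X_j)\Big].$$
With the empirical variance $\hat v_m=\frac n{n-1}(P_n\phi_m-\|\hat s_m\|^2)\ge0$, this becomes
$$n\hat R_p(m)=-n\|\hat s_m\|^2+\Big(1+\frac n{n-p}\Big)\hat v_m.\tag{2}$$
We denote by $\hat m(p)$ any minimizer of $\hat R_p$.

### 2.3. Risk estimation: Uniform deviations

For each model, choose a number $k_m$ such that
$$0<k_m\le\min\Big\{n,\ \sqrt{\frac{nr_m}{\|\phi_m\|_\infty}},\ \frac{r_m}{\|s_m\|_\infty}\Big\},\tag{3}$$
and put $k^*=\inf_mk_m$. Informally, it takes at least about $k_m$ observations to move the criterion by an amount comparable to the risk. Let $\omega_m$ be the supremum minus the infimum of $\phi_m-2s_m$. With the convention $1/0=\infty$, set
$$H_m(\varepsilon)=\min\Big\{k_m\log\Big(2+\frac{nr_m}{k_m^2}\,\mu\Big(\frac{\varepsilon k_m}n\Big)\Big),\ \frac{nr_m}{\omega_m}\Big\}.$$

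**Proposition 2.1.** *There is a model $m_0$ with $r_{m_0}=r_n^*$ such that the following holds. For every $0<\varepsilon\le1/10$, outside an event of probability at most*
$$Ce^{-c\varepsilon^2k^*}+C\sum_{m\in\mathcal M_n}e^{-c\varepsilon^2H_m(\varepsilon)},\tag{4}$$
*every $m\in\mathcal M_n$ satisfies*
$$|Z_m-v_m|+|\hat v_m-v_m|+n|\nu_n(s_m-s_{m_0})|\le C\varepsilon r_m.$$

The proof is in Section A.1. The few observations that fall in a peak set are handled deterministically. The others see a bounded density, and their Poisson-type tails produce the logarithm in $H_m$.

## 3. Optimal cross-validation for model selection

### 3.1. Main oracle inequality

**Theorem 3.1 (Optimal CV).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $s\in L^2([0,1])$, let the collection be as in Section 2.1.2, let the $k_m$ satisfy (3), and let $0<\varepsilon\le\varepsilon_0$. Outside an event whose probability is at most (4), for every $1\le p\le n-1$, the criterion $\hat R_p$ attains its minimum and*
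$$\|s-\hat s_{\hat m(p)}\|^2\le(1+C\varepsilon)\frac n{n-p}\,\inf_{m\in\mathcal M_n}\|s-\hat s_m\|^2.$$

For comparison, take Assumptions (H1) and (H2) of Arlot and Lerasle (2016): $\|\phi_m\|_\infty\le n$, and $s$ and all the $s_m$ are uniformly bounded. If $r_n^*\to\infty$, we may take $k_m=\sqrt{r_m}$ for large $n$. By (1), Lpo with $p=o(n)$ is then efficient when $\log\operatorname{Card}\mathcal M_n=o(\sqrt{r_n^*}\log r_n^*)$. Their remainder term is negligible only when this logarithm is $o(\sqrt{r_n^*})$.

*Proof of Theorem 3.1.* Put $a=n/(n-p)$. By (2), minimizing $\hat R_p$ amounts to minimizing
$$\begin{aligned}\operatorname{crit}(m)&=n\hat R_p(m)+n\|s\|^2+2n\nu_n(s_{m_0})\\&=b_m+(1+a)\hat v_m-Z_m-2n\nu_n(s_m-s_{m_0}).\end{aligned}$$
Work on the event of Proposition 2.1. Since $a\ge1$ and $\hat v_m\ge0$, we have $\operatorname{crit}(m)\ge(1-C\varepsilon)r_m$. The minimum is therefore attained when $\varepsilon_0$ is small enough. Moreover $\operatorname{crit}(m_0)\le a(1+C\varepsilon)r_n^*$, so
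$$r_{\hat m(p)}\le a\,\frac{1+C\varepsilon}{1-C\varepsilon}\,r_n^*.$$
The result follows because $|L_m-r_m|\le C\varepsilon r_m$ for every $m$. ∎

### 3.2. Critical size of a regular collection

For $r>0$ and $0<\varepsilon<1$, define the *capacity*
$$\mathcal H_n(r,\varepsilon)=k\log\Big(2+(r\vee n)\,\mu\Big(\frac{\varepsilon k}n\Big)\Big),\qquad k=\sqrt{r\wedge n}.$$
It measures the cost of locating about $k$ observations in a peak set, at resolution $1/(r\vee n)$. By (1), for $r\ge1$,
$$k\log\Big(2+\frac{\varepsilon k}{\|s\|_\infty}\Big)\le\mathcal H_n(r,\varepsilon)\le k\log(2+r).\tag{5}$$
The left side is read as $k\log2$ when $s$ is unbounded. For example, take $s(x)=(1-\beta)x^{-\beta}$ with $0\le\beta<1/2$. For $r\le n$ and fixed $\varepsilon$, the capacity is of order $\sqrt r\log(2+rn^{-2\beta})$.

We use two assumptions.

*Model regularity:* There is $\Phi\ge1$ such that, for large $n$ and all $m\in\mathcal M_n$,
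$$\|\phi_m\|_\infty\le\Phi r_m,\qquad\text{and either }r_m\le e^{\sqrt n}\text{ or }\phi_m\text{ is constant.}\tag{Reg}$$
This is a condition on each model separately. Nothing is assumed about sums of models.

*Size of the collection:*
$$r_n^*\to\infty,\qquad\text{and}\qquad\sup_{r\ge r_n^*}\frac{\log N_n(r)}{\mathcal H_n(r,\varepsilon)}\to0\ \text{ for every }\varepsilon\in(0,1).\tag{Cap}$$
No rate is imposed on the divergence of $r_n^*$.

**Corollary 3.1.** *Assume (Reg) and (Cap). For every $\delta>0$ there is $c_\delta>0$ such that, for large $n$, with probability at least $1-\exp(-c_\delta\sqrt{r_n^*\wedge n})$,*
$$\mathcal E_n(\hat m(p))\le(1+\delta)\frac n{n-p}\qquad\text{for all }1\le p\le n-1.\tag{6}$$

This contains Theorem 3.1 of Celisse (2014). His assumptions (RegD) and (LoEx) give $\|\phi_m\|_\infty\le\Phi D_m$ and $v_m\ge\xi D_m$. Together with his bound on the dimensions, they imply (Reg). His assumptions (Pol) and (OrSp) give $\log N_n(r)=O(\log n)=o(\sqrt{r_n^*\wedge n})$, which implies (Cap).

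Under these assumptions the failure probability is eventually below $6/n^2$, and this remains true when $\delta=\delta_n$ tends to zero slowly enough. His constant $C_n(p)$ is at least $(1+\delta_n)n/(n-p)$. His assumptions (Rich) and (Bias) are not needed.

*Proof of Corollary 3.1.* Let $\tau=1/(\sqrt\Phi\|s\|)\le1$. Then $\|s_m\|_\infty\le\sqrt{r_m}/\tau$, so $k_m=\tau\sqrt{r_m\wedge n}$ satisfies (3). The first term in $H_m(\varepsilon)$ is at least $\tau\mathcal H_n(r_m,\tau\varepsilon)$.

For large $n$ we have $r_m\ge1$. Hence $\omega_m\le(\Phi+4/\tau)r_m$, and $\omega_m\le4\sqrt{r_m}/\tau$ if $\phi_m$ is constant. In both cases of (Reg), $nr_m/\omega_m$ is thus at least a constant times $\sqrt n\log(2+r_m)$. By (5), each exponent $c\varepsilon^2H_m(\varepsilon)$ in (4) is at least $\gamma\mathcal H_n(r_m,\tau\varepsilon)$, where $\gamma>0$ depends only on $\varepsilon$, $\Phi$ and $\|s\|$.

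List the models by increasing risk. The $i$th satisfies $i\le N_n(r_m)$, so (Cap) gives $\gamma\mathcal H_n(r_m,\tau\varepsilon)\ge4\log i$ for large $n$. The sum in (4) is therefore at most
$$\exp\Big(-\frac{\gamma\log2}2\sqrt{r_n^*\wedge n}\Big)\sum_{i\ge1}i^{-2}.$$
Since $k^*=\tau\sqrt{r_n^*\wedge n}$, it remains to apply Theorem 3.1 with $C\varepsilon\le\delta$. ∎

To state the converse, call a level $r$ *admissible* if $n\|(s-\sqrt r)_+\|^2\le r$. Larger levels are then admissible too. Under (Reg), the level $\Phi\|s\|^2r_m$ is admissible, because $s_m\le\|s\|\sqrt{\Phi r_m}$. Up to a constant factor, admissibility therefore excludes only risks that regular models cannot attain.

**Theorem 3.2 (Critical size for a given density).** *Fix a density $s\in L^2([0,1])$, admissible levels $\rho_n\to\infty$, and nondecreasing functions $G_n:[\rho_n,\infty)\to[0,\infty)$. Consider all sequences of collections satisfying (Reg), $r_n^*\ge\rho_n$, and $N_n(r)\le e^{G_n(r)}$ for $r\ge\rho_n$. The following are equivalent.*

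- *(a) For every $\varepsilon\in(0,1)$, $\ \sup_{r\ge\rho_n}G_n(r)/\mathcal H_n(r,\varepsilon)\to0$.*
- *(b) For each such sequence and each $\delta>0$, (6) holds with probability tending to one.*
- *(c) For each such sequence, Lpo is efficient for some choice of $p$, possibly depending on the data.*

In the worst case, then, a larger test set does not extend the range of efficiency. Necessity rests on the following construction, proved in Section A.2.

**Proposition 3.1.** *Let $s\in L^2([0,1])$, $\varepsilon\in(0,1)$, $\kappa>0$ and $\eta=\min(\varepsilon,\kappa/5)$. Let $r=r(n)\to\infty$ be admissible, with $n\to\infty$ possibly along a subsequence. For large $n$ there is a collection of at most $e^{\kappa\mathcal H_n(r,\varepsilon)}$ models, all satisfying $\phi_m\equiv D_m=\lceil36r\rceil$, such that*
$$\mathbb P\Big[\min_{1\le p\le n-1}\mathcal E_n(\hat m(p))\ge1+\frac{\eta^2}{41}\Big]\to1.$$

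*Proof of Theorem 3.2.* Corollary 3.1 gives (a)⇒(b), and the choice $p=1$ gives (b)⇒(c).

Suppose (a) fails. Then $G_n(r)\ge\kappa\mathcal H_n(r,\varepsilon)$ along a subsequence, for some $\varepsilon$, $\kappa>0$ and $r=r(n)\ge\rho_n$. Take the collections of Proposition 3.1. For large $n$,
$$r_m\ge D_m-\|s\|^2\ge\max(r,D_m/2),$$
so they meet all the requirements. For the remaining values of $n$, take a single regular histogram with at least $\rho_n+\|s\|^2$ bins. Statement (c) fails for this sequence. ∎

### 3.3. Comparison with all selection rules

We now count models by dimension, so that the conditions on the collection do not involve $s$. Let $G\ge0$ be a nondecreasing function on the positive integers.

*Homogeneous collection of growth $G$:* There are $\Phi,\Gamma\ge1$ such that, for all $n$, $m\in\mathcal M_n$ and $D$,
$$\frac{D_m}\Phi\le\phi_m\le\Phi D_m,\qquad D_m\le\Gamma n,\qquad\operatorname{Card}\{m:D_m\le D\}\le e^{G(D)}.\tag{Hom}$$
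The first condition holds for histograms with bins of comparable lengths and for trigonometric polynomials. Since $r_m\ge D_m/\Phi-\|s\|^2$, it gives
$$D_m\le2\Phi r_m\qquad\text{whenever }r_n^*\ge\|s\|^2.\tag{7}$$

A *selection rule* is a measurable function of the sample with values in $\mathcal M_n$. It may depend on the collection but not on $s$. It is *efficient on a class* of densities if it is efficient at each fixed $s$ of the class for which $r_n^*\to\infty$.

**Theorem 3.3 (Four thresholds).** *Fix $p=p_n=o(n)$ and $2\le q<\infty$. Each entry below is necessary and sufficient for the corresponding property to hold for every sequence of collections satisfying (Hom).*

| Class | Lpo is efficient on the class | Some rule is efficient on the class |
|---|---|---|
| $L^q([0,1])$ | $G(D)=o(\sqrt D)$ | $G(D)=o(\sqrt D)$ |
| $L^\infty([0,1])$ | $G(D)=o(\sqrt D\log D)$ | $G(D)=o(D)$ |

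The last entry is attained by the following rule. Assume $G(D)=o(D)$ and set
$$x_D=1+\lceil G(D)+\log D\rceil,\qquad\eta_D=\sup_{d\ge D}\sqrt{x_d/d}.$$
The sequence $\eta_D$ is nonincreasing and tends to $0$.

Split the sample into two halves of sizes $n_1,n_2\ge\lfloor n/2\rfloor$. Let $\hat s_m^j$ be the projection estimator computed on half $j$. Cut the *other* half into $x_D$ blocks whose sizes differ by at most one, and let $\operatorname{Med}_{j,D}(t)$ be a median of the block averages of $t$. For large $n$ this is well defined for all $D\le\Gamma n$. Define
$$T(m,m')=n\|\hat s_m\|^2-n\|\hat s_{m'}\|^2-2\sum_{j=1}^2n_j\operatorname{Med}_{j,D_m\vee D_{m'}}(\hat s_m^j-\hat s_{m'}^j).$$
Put $\Delta_m=n\|\hat s_m^1-\hat s_m^2\|^2$ and $\operatorname{pen}(m)=\eta_{D_m}\Delta_m$, and select
$$\tilde m\in\operatorname*{Argmin}_m\Big\{\operatorname{pen}(m)+\max_{m'}\big[T(m,m')-\operatorname{pen}(m')\big]\Big\}.\tag{8}$$

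For even $n$, replacing the medians by means makes $T$ a difference of bias-corrected two-fold criteria (Burman, 1989). Medians of means go back to Nemirovsky and Yudin (1983), and were used for estimator selection by Lerasle and Oliveira (2011). The min–max form of (8) follows Baraud (2011) and Goldenshluger and Lepski (2011).

**Proposition 3.2 (Median two-fold CV).** *Under (Hom) with $G(D)=o(D)$, the rule $\tilde m$ is efficient on $L^\infty([0,1])$.*

The rule needs no bound on $\|s\|_\infty$. The proof is in Section A.3.

**Proposition 3.3 (Limits of all rules).** *Let $\beta\in\{1/2,1\}$ and assume $\limsup_DG(D)/D^\beta>0$. There are $\eta>0$ and a sequence of collections satisfying (Hom) with the following property. For every selection rule $\hat m$, some fixed density $s$ satisfies $r_n^*\to\infty$ and*
$$\limsup_n\mathbb P\big[\mathcal E_n(\hat m)\ge1+\eta^2/2\big]\ge1/2.$$
*This density belongs to every $L^q$ with $q<\infty$, and it is bounded if $\beta=1$.*

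The proof is in Section A.4.

*Proof of Theorem 3.3.* Assume (Hom) and $r_n^*\to\infty$. By (7) and the bound $r_m\le n\|s\|^2+\Phi\Gamma n$, Assumption (Reg) holds. Also, for large $n$,
$$\log N_n(r)\le G\big(\lceil(2\Phi\vee\Gamma)(r\wedge n)\rceil\big).$$
By (5), (Cap) holds if $G(D)=o(\sqrt D)$. It also holds if $s$ is bounded and $G(D)=o(\sqrt D\log D)$. Corollary 3.1 and Proposition 3.2 thus prove sufficiency in all four entries.

Proposition 3.3 proves necessity in the first row and in the last entry. For the remaining entry, suppose that $G(n)\ge\kappa\sqrt n\log(2+n)$ along a subsequence, for some $\kappa>0$. Apply Proposition 3.1 with $s\equiv1$ and $r=n$. For the other values of $n$, use the single regular histogram with $n$ bins. By (5), these collections satisfy (Hom) with $\Gamma=36$. We have $r_n^*\to\infty$, and Lpo is not efficient. ∎

## 4. Discussion

For regular models, the limit of Lpo is reached when the collection is rich enough to fit about $\sqrt{r\wedge n}$ individual observations. Over $L^2$ this limit is intrinsic, since a peak containing that many observations can carry a fixed share of the loss. Over bounded densities it comes from the use of empirical means, and medians remove it.

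The necessity statements concern the worst collection of a given growth, and the models used to prove them are artificial. A structured collection can be larger and still allow efficiency. Theorem 3.1 captures part of this through the choice of $k_m$. Our results are of first order and do not identify the best $p$ among those with $p=o(n)$.

## Appendix A: Proofs of Sections 2 and 3

### A.1. Uniform deviations

The martingale representation of a degenerate $U$-statistic used below is classical (see Houdré and Reynaud-Bouret, 2003). We truncate the martingale so that only the weak variance enters the logarithm.

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in a Euclidean space, with $\|Y_i\|\le\beta$ and $\mathbb E\langle t,Y_i\rangle^2\le\sigma^2\|t\|^2$ for all $t$. Put $Q=\sum_i\|Y_i\|^2$. For $q,x>0$,*
$$\mathbb P\Big[\Big|\big\|\textstyle\sum_iY_i\big\|^2-Q\Big|>x,\ Q\le q\Big]\le2\exp\Big[-\dfrac x{4\beta\sqrt{q+x}}\log\Big(1+\dfrac{\beta x}{2n\sigma^2\sqrt{q+x}}\Big)\Big].$$

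*Proof.* Let $T_j=\sum_{i\le j}Y_i$ and
$$U_j=\|T_j\|^2-\sum_{i\le j}\|Y_i\|^2=2\sum_{i\le j}\langle T_{i-1},Y_i\rangle.$$
The martingale $M_j=2\sum_{i\le j}\langle T_{i-1},Y_i\rangle\mathbf 1\{\|T_{i-1}\|^2\le q+x\}$ has increments bounded by $2\beta\sqrt{q+x}$. Its conditional variances sum to at most $4n\sigma^2(q+x)$.

On the event considered, let $j$ be the first index with $|U_j|>x$. Then $\|T_{i-1}\|^2\le q+x$ for all $i\le j$, so $M_j=U_j$. Apply Theorem B.1. ∎

*Proof of Proposition 2.1.* We may assume $k^*>0$, since (4) is otherwise at least one. We twice use the bound $\min(1,\sum_{j\ge0}2e^{-2^jx})\le Ce^{-x}$.

*Step 1: Peak sets.* Let $u_j=\min(1,2^j\varepsilon k^*/n)$. By Theorem B.1, the event $P_n(A(u_j))>2u_j$ has probability at most $2e^{-cnu_j}$. It is empty when $u_j=1$. The peak sets are nested, so outside an event of probability $Ce^{-c\varepsilon k^*}$,
$$P_n(A(u))\le4u\qquad\text{for all }u\in[\varepsilon k^*/n,1].\tag{9}$$

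*Step 2: Variances.* Fix $m$ and drop it from $r_m,v_m,k_m,\omega_m$. Set
$$A=A(\varepsilon k/n),\qquad\Lambda=\max(1,nr|A|/k^2),\qquad\mathcal T=\{t:\|t\|\le1,\ \|t\|_\infty\le\sqrt{nr}/k\}.$$
By (3), $\mathcal T$ contains the unit ball of $S_m$. For any bounded $t$, writing $s=s_m+(s-s_m)$ gives
$$Pt^2\le\|s_m\|_\infty\|t\|^2+\|s-s_m\|\,\|t\|\,\|t\|_\infty.\tag{10}$$
On $\mathcal T$ this is at most $2r/k$. By (1), we also have $P(t^2\mathbf 1_{A^c})\le\varepsilon k/(n|A|)$ on $\mathcal T$. Hence
$$P(t^2\mathbf 1_{A^c})\le\frac{2r}{k\Lambda}\qquad\text{for all }t\in\mathcal T.\tag{11}$$
By concavity of the logarithm, $\varepsilon k\log(1+\varepsilon\Lambda/6)\ge c\varepsilon^2H_m(\varepsilon)$.

*Step 3: Quadratic terms.* Let $Y_i=K_m(X_i)-s_m$ and $Q=\sum_i\|Y_i\|^2$. The variable
$$\|Y_i\|^2=\phi_m(X_i)-2s_m(X_i)+\|s_m\|^2$$
is nonnegative, has mean $v$, and lies in an interval of length $\omega$. Its variance is therefore at most $\omega r$. By Theorem B.1,
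$$|Q-nv|\le\varepsilon nr\tag{12}$$
outside an event of probability $2\exp(-c\varepsilon^2nr/\omega)$.

Let $Y_i'$ be $K_m(X_i)\mathbf 1_{A^c}(X_i)$ minus its mean, and let $Q'=\sum_i\|Y'_i\|^2$. By (3) and (9),
$$\sum_i\|Y_i-Y_i'\|\le\frac{\sqrt{nr}}k\,n\big(P_n(A)+P(A)\big)\le5\varepsilon\sqrt{nr}.\tag{13}$$
Thus $|\sqrt Q-\sqrt{Q'}|\le5\varepsilon\sqrt{nr}$. With (12), this gives $Q'\le4nr$ and $|Q'-nv|\le C\varepsilon nr$.

Apply Lemma A.1 to the $Y_i'$, with $\beta=2\sqrt{nr}/k$, $\sigma^2=2r/(k\Lambda)$, $q=4nr$ and $x=\varepsilon nr$. Outside a further event of probability
$$2\exp\Big[-\frac{\varepsilon k}{24}\log\Big(1+\frac{\varepsilon\Lambda}6\Big)\Big],$$
we get $\big|\|\sum_iY'_i\|^2-Q'\big|\le\varepsilon nr$. Since $nZ_m=\|\sum_iY_i\|^2$, a second use of (13) gives $|Z_m-v|\le C\varepsilon r$. The identity $\hat v_m=(Q-Z_m)/(n-1)$ then gives $|\hat v_m-v|\le C\varepsilon r$.

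*Step 4: Linear terms.* For $j\ge0$, let $m_j$ minimize $\|s_{m'}\|_\infty$ over the finite set $\{m':r_{m'}\le2^jr_n^*\}$. This defines $m_0$.

For our fixed $m$, take the least $j$ with $r\le2^jr_n^*$. Then $r_{m_j}\le2^jr_n^*\le2r$ and $\|s_{m_j}\|_\infty\le\|s_m\|_\infty$. Consequently
$$t=\frac{s_m-s_{m_j}}{3\sqrt{r/n}}\in\mathcal T.$$
By (9), $n|\nu_n(t\mathbf 1_A)|\le5\varepsilon\sqrt{nr}$. By (11) and Theorem B.1, $n|\nu_n(t\mathbf 1_{A^c})|\le\varepsilon\sqrt{nr}$ outside an event of probability $2\exp[-\frac{\varepsilon k}4\log(1+\varepsilon\Lambda)]$. Therefore $n|\nu_n(s_m-s_{m_j})|\le18\varepsilon r$.

It remains to control $g_j=s_{m_j}-s_{m_0}$ for all $j$. We have $\|g_j\|_\infty\le2r_n^*/k^*$ and $n\|g_j\|^2\le4\cdot2^jr_n^*$. Inequality (10) for the model $m_0$ gives $nPg_j^2\le8\cdot2^j(r_n^*)^2/k^*$. By Theorem B.1,
$$\mathbb P\big[n|\nu_n(g_j)|>\varepsilon2^jr_n^*\big]\le2\exp(-c\varepsilon^22^jk^*).$$
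A union bound over $j$ and $m$, with (9) counted only once, gives (4). ∎

### A.2. Failure of Lpo at the critical size

Let $\mathcal P$ be a finite measurable partition of $[0,1]$. By Lyapunov's convexity theorem, each cell can be cut into finitely many pieces with prescribed proportions, simultaneously for Lebesgue measure and for $P$. Hence any law on a finite set is the law of a function on $[0,1]$ that is independent of $\mathcal P$, under both measures. We call such a function a *label independent of $\mathcal P$*.

**Lemma A.2.** *Let $D\ge2$, and let $(e_m)$ be finitely many simple functions with $\|e_m\|=1$ and $e_m^2\le D$. There are $D$-dimensional models $S_m\ni e_m$ such that $\phi_m\equiv D$ and $s_m=(Pe_m)e_m$. Moreover, $W_m=n\|\hat s_m\|^2-n(P_ne_m)^2$ satisfies*
$$\mathbb P\big[|W_m-D+P_ne_m^2|>\delta D\big]\le2e^{-c\delta^2D},\qquad0<\delta\le1.$$

*Proof.* Let $\mathcal P$ be the partition generated by the $e_m$. Take a label $(w_1,\dots,w_{D-1})$ of independent uniform signs, independent of $\mathcal P$. Put $g_m=\sqrt{(D-e_m^2)/(D-1)}$. The functions $e_m,g_mw_1,\dots,g_mw_{D-1}$ are orthonormal, their squares sum to $D$, and $P(g_mw_l)=0$. Let $S_m$ be their span.

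Given the cells of the observations, the variables $\sqrt nP_n(g_mw_l)$ are independent Rademacher sums of variance $P_ng_m^2\le2$. The sum of their squares is $W_m$, and its conditional mean is $D-P_ne_m^2$. Apply Theorem B.2. ∎

*Proof of Proposition 3.1.* Write
$$k=\sqrt{r\wedge n},\qquad u=\frac1{r\vee n},\qquad y=\eta\sqrt{r/n},\qquad\mathcal H=\mathcal H_n(r,\varepsilon).$$
Both $k$ and $\mathcal H$ tend to infinity.

*Step 1: The models.* Choose a simple function $0\le\bar s\le s\wedge\sqrt r$ within $L^2$ distance $n^{-1/2}$ of $s\wedge\sqrt r$. By admissibility, $n\|s-\bar s\|^2\le4r$ for large $n$. Since $\bar s\to s$ in $L^2$, we may also assume $\|\bar s\|\ge1/2$. Set $e_0=\bar s/\|\bar s\|$ and $\alpha=Pe_0$. Then
$$\tfrac12\le\alpha\le\|s\|,\qquad0\le e_0\le2\sqrt r,\qquad Pe_0^2\le2\|s\|\sqrt r,\qquad n(\|s\|^2-\alpha^2)\le4r.\tag{14}$$

Let $A=A(\eta k/n)$, $q=\min(1,u/|A|)$ and $N=\lfloor e^{\kappa\mathcal H}\rfloor-1$. Take a label $(w,\zeta_1,\dots,\zeta_N)$ independent of the partition generated by $\bar s$ and $A$. Its coordinates are independent, $w$ is a uniform sign, and $\zeta_m$ takes the values $-1,0,1$ with probabilities $q/2,1-q,q/2$. For $1\le m\le N$, define
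$$\psi_m=u^{-1/2}\zeta_m\mathbf 1_A+\sqrt{1-q|A|/u}\;w,\qquad e_m=\frac{\alpha e_0+y\psi_m}{\sqrt{\alpha^2+y^2}}.$$
Each $\psi_m$ has norm one and is orthogonal to $e_0$ and to $s$. In particular $\|e_m\|=1$.

We have $\|\psi_m\|_\infty\le2\sqrt{r\vee n}$ and $y/\sqrt{\alpha^2+y^2}\le2k/\sqrt n$, so $\|e_m\|_\infty\le6\sqrt r$. Apply Lemma A.2 to $e_0,\dots,e_N$ with $D=\lceil36r\rceil$.

*Step 2: One model fits all the observations in $A$.* Let $J$ be the number of these observations. Then $J/(\eta k)\to1$ in probability. Call $m\ge1$ *aligned* if $\zeta_m=1$ at all of them. Given which observations lie in $A$, the models are aligned independently, each with probability $(q/2)^J$.

Since $2/q\le(2+|A|/u)^2$ and $\eta\le\varepsilon$, this probability is at least $e^{-4\eta\mathcal H}$ when $J\le2\eta k$. As $Ne^{-4\eta\mathcal H}\to\infty$, an aligned model exists with probability tending to one.

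Put $z_m=P_n\psi_m$ and $\xi=\nu_n(e_0)$. We have $\eta k/(n\sqrt u)=y$ and $P_nw=o_{\mathbb P}(y)$. Together with (14), this gives
$$\xi=o_{\mathbb P}(y),\qquad\max_m|z_m|\le y(1+o_{\mathbb P}(1)),\qquad z_m=y(1+o_{\mathbb P}(1))\ \text{ for aligned }m.\tag{15}$$

Next, $e_m^2\le e_0^2+\psi_m^2$, so
$$\max_mP_ne_m^2\le P_ne_0^2+\frac{2J}{nu}+2=O_{\mathbb P}(r/k)=o_{\mathbb P}(r).$$
By (5), $\log(N+1)=o(r)$. Lemma A.2 and a union bound therefore give
$$\max_m|W_m-D|=o_{\mathbb P}(r).\tag{16}$$

*Step 3: The selected model.* Since $\phi_m\equiv D$, (2) shows that for every $p$, Lpo maximizes $n\|\hat s_m\|^2=n(P_ne_m)^2+W_m$. Let $\hat m$ be any maximizer. For $m\ge1$,
$$(P_ne_m)^2-(P_ne_0)^2=z_m^2-\frac{(\alpha(z_m-y)-y\xi)^2}{\alpha^2+y^2}.$$
By (15), this equals $y^2(1+o_{\mathbb P}(1))$ for an aligned model. By (16), it follows that $\hat m\ne0$ with probability tending to one, and that $z_{\hat m}^2\ge y^2(1-o_{\mathbb P}(1))$.

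Finally, $L_m=n(\|s\|^2-(Pe_m)^2)+n(\nu_ne_m)^2+W_m$. Hence
$$\frac{L_{\hat m}-L_0}n=\frac{\alpha^2y^2+(\alpha\xi+yz_{\hat m})^2}{\alpha^2+y^2}-\xi^2+o_{\mathbb P}(y^2)\ge y^2(1-o_{\mathbb P}(1)).$$
Here the cross term is at most $|\xi z_{\hat m}|=o_{\mathbb P}(y^2)$ in absolute value. By (14)–(16), $L_0\le40r+o_{\mathbb P}(r)$. Since $ny^2=\eta^2r$ and $\mathcal E_n(\hat m)\ge L_{\hat m}/L_0$, the result follows. ∎

### A.3. Median two-fold cross-validation

For bounded densities, the lower tail of the loss is exponentially small in $r_m$. We prove this by the classical device of Gaussian linearization.

**Lemma A.3.** *Assume that $s$ is bounded and $\|\phi_m\|_\infty\le Mn$. For $0<\varepsilon<1$, choose $\theta>0$ with $\theta M+2\sqrt{\theta\|s\|_\infty}\le\varepsilon/4$. If $r_m\ge4\|s\|_\infty/\varepsilon$, then*
$$\mathbb P[L_m\le(1-\varepsilon)r_m]\le2e^{-\theta\varepsilon r_m/4}.$$

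*Proof.* Drop the index $m$. Let $g$ be a standard Gaussian vector of $S_m$, independent of the sample, and put $Y_i=K_m(X_i)-s_m$. Define
$$\chi(g)=\mathbb E_Y\exp\big(\mathrm i\sqrt{\theta/n}\,\langle g,Y_1\rangle\big),\qquad F(g)=\Big[n\,\mathbb E_Y\sin^2\Big(\tfrac12\sqrt{\theta/n}\,\langle g,Y_1-Y_2\rangle\Big)\Big]^{1/2}.$$
Then $|\chi|^2=1-2F^2/n$, and so
$$\mathbb Ee^{-\theta Z/2}=\mathbb E\,\chi(g)^n\le\mathbb Ee^{-F(g)^2}.$$

Since $\mathbb E\langle t,Y_1-Y_2\rangle^2\le2\|s\|_\infty\|t\|^2$, the function $F$ is $\ell$-Lipschitz with $\ell^2=\theta\|s\|_\infty/2$. Moreover
$$\mathbb EF^2=\frac n2\,\mathbb E\big[1-e^{-\theta\|Y_1-Y_2\|^2/(2n)}\big].$$
We have $\|Y_1-Y_2\|^2\le4Mn$ and $\mathbb E\|Y_1-Y_2\|^2=2v$. The inequalities $a-a^2/2\le1-e^{-a}\le a$ therefore give
$$\frac{\theta v}2(1-\theta M)\le\mathbb EF^2\le\frac{\theta v}2.$$

Put $x=\ell\sqrt{\theta r}$. By Theorem B.3, $F\ge\mathbb EF-x$ outside an event of probability $e^{-\theta r/2}$. When this holds,
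$$F^2\ge(\mathbb EF)^2-2x\,\mathbb EF\ge\mathbb EF^2-\ell^2-\theta r\sqrt{\theta\|s\|_\infty}\ge\frac\theta2\Big(v-\frac{\varepsilon r}2\Big).$$
Hence $\mathbb Ee^{-\theta Z/2}\le2e^{-\theta(v-\varepsilon r/2)/2}$. The event of the lemma is $\{Z\le v-\varepsilon r\}$, and Markov's inequality concludes the proof. ∎

*Proof of Proposition 3.2.* Let $s$ be bounded with $r_n^*\to\infty$, and let $r_{m_0}=r_n^*$.

*Step 1: Losses.* By (7), for each $\gamma>0$ and large $n$,
$$\sum_me^{-\gamma r_m}\le e^{-\gamma r_n^*/2}\sum_{D\ge1}e^{G(D)-\gamma D/(4\Phi)},$$
and the right side tends to zero. Lemma A.3 gives
$$\inf_mL_m/r_m\ge1-o_{\mathbb P}(1).\tag{17}$$
Since $\mathbb EL_{m_0}=r_n^*$, we also have
$$\mathbb E|L_{m_0}/r_n^*-1|=2\,\mathbb E(1-L_{m_0}/r_n^*)_+\to0.$$
Thus both $L_{m_0}$ and $\min_mL_m$ equal $r_n^*(1+o_{\mathbb P}(1))$.

Because $\eta_D\to0$,
$$\sup_{r\ge r_n^*}\ \max_{D\le2\Phi r}\frac{(\eta_D+\eta_D^2)D}r\to0.\tag{18}$$
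As $\mathbb E\Delta_{m_0}\le6\Phi D_{m_0}$, it follows that $\operatorname{pen}(m_0)=o_{\mathbb P}(r_n^*)$.

*Step 2: Comparisons.* Fix $m,m',j$, and put $D=D_m\vee D_{m'}$ and $t=\hat s_m^j-\hat s_{m'}^j$. Condition on half $j$. Each block of the other half has at least $n/(6x_D)$ points. By Chebyshev's inequality, a block average differs from $Pt$ by more than
$$z\|t\|\sqrt{6x_D\|s\|_\infty/n}$$
with probability at most $z^{-2}$. For the median to do so, at least half of the blocks must, which has probability at most $(2/z)^{x_D}$.

Take $z=2e^{2+a}$ with $a>0$. This probability is then at most $e^{-a}e^{-2G(D)}D^{-2}$. Its sum over $j$ and over all ordered pairs is at most $4e^{-a}$.

Replacing the medians by $P$ turns $T(m,m')$ into $L_m-L_{m'}$. Also $\sqrt n\|\hat s_m^j-s\|\le\sqrt{L_m}+\sqrt{\Delta_m}$ and $x_D\le\eta_D^2D$. So there is $\Xi_n=O_{\mathbb P}(1)$ such that, for all pairs,
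$$|T(m,m')-L_m+L_{m'}|\le\Xi_n\eta_D\sqrt D\,\big(\sqrt{L_m}+\sqrt{L_{m'}}+\sqrt{\Delta_m}+\sqrt{\Delta_{m'}}\big).$$
Since $\eta_D\le\eta_{D_m}$, we have $\Xi_n\eta_D\sqrt{D\Delta_m}\le\operatorname{pen}(m)+\Xi_n^2\eta_DD/4$, and likewise for $m'$. By (7), (17) and (18), there is then $\delta_n=o_{\mathbb P}(1)$ such that, for all pairs,
$$|T(m,m')-L_m+L_{m'}|\le\delta_n(L_m+L_{m'})+\operatorname{pen}(m)+\operatorname{pen}(m').$$

*Step 3: Selection.* When $\delta_n<1$, the criterion in (8) at $m_0$ is at most
$$(1+\delta_n)L_{m_0}-(1-\delta_n)\min_mL_m+2\operatorname{pen}(m_0)=o_{\mathbb P}(r_n^*).$$
Taking $m'=m_0$ shows that its value at $\tilde m$ is at least
$$(1-\delta_n)L_{\tilde m}-(1+\delta_n)L_{m_0}-2\operatorname{pen}(m_0).$$
Hence $L_{\tilde m}\le r_n^*(1+o_{\mathbb P}(1))$, and Step 1 completes the proof. ∎

### A.4. Lower bound for all selection rules

Birgé (2014) explains why densities that differ on a high peak can be far apart in $L^2$ and yet hard to distinguish. We use this effect at infinitely many scales in order to obtain one fixed density.

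*Proof of Proposition 3.3.* Choose $\kappa>0$ and integers $D_j$ such that $D_1\ge16$, $D_{j+1}\ge4D_j$ and $G(D_j)\ge\kappa D_j^\beta$. Put
$$N_j=\lfloor\exp(\kappa D_j^\beta/2)\rfloor,\qquad\eta^2=\min(1/64,\kappa/128).$$

*Step 1: The densities.* Starting from $n_0=1$, we define integers $n_j>n_{j-1}$ and simple functions $g_{j,i}$, $1\le i\le N_j$, by induction. Let $A_j=[0,1/n_j]$ if $\beta=1/2$, and $A_j=[0,1]$ if $\beta=1$.

Take $N_j$ functions that are independent uniform signs under Lebesgue measure, independent of the partition generated by $A_j$ and all earlier functions. Multiply them by $|A_j|^{-1/2}\mathbf 1_{A_j}$ to get orthonormal functions $\zeta_{j,i}$. Set
$$g_{j,i}=\tfrac14\sqrt{D_j}\,(\mathbf 1_{A_j}-|A_j|)+\eta\sqrt{D_j/n_j}\;\zeta_{j,i}.$$
We choose $n_j\ge4^jD_j$ so large that $\|g_{j,i}\|_{L^{j+1}}\le2^{-j}/n_{j-1}$.

For $\theta\in\prod_j\{1,\dots,N_j\}$, let
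$$f_\theta^j=1+\sum_{l\le j}g_{l,\theta_l},\qquad f_\theta=\lim_jf_\theta^j.$$
Each $g_{l,i}$ has integral zero and is at least $-2^{-l-1}$. So these functions are densities, and they lie in every $L^q$ with $q<\infty$. If $\beta=1$, they are bounded by $3/2$. In both cases,
$$\tfrac18D_j^{1-\beta}\mathbf 1_{A_j}\le f_\theta^j\le\sqrt{D_j},\qquad\|f_\theta^j\|\le2,\qquad\|f_\theta-f_\theta^j\|\le2^{-j}/n_j.\tag{19}$$

*Step 2: The models.* Let $n=n_j$ and $D=D_j$. Index the models by $m=(m_1,\dots,m_j)\in\prod_{l\le j}\{1,\dots,N_l\}$. Their number is at most $e^{\kappa D^\beta}\le e^{G(D)}$. Put $e_m=f_m^j/\|f_m^j\|$.

Take uniform signs $w_1,\dots,w_{D-1}$ that are independent of one another and of the partition generated by all the $f_m^j$, under Lebesgue measure. The same is then true under each density $f_\theta^j$. Let $S_m$ be spanned by $e_m,w_1,\dots,w_{D-1}$. By (19), $D/2\le\phi_m\le2D$.

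For $n\notin\{n_j\}$, take the single regular histogram with $n$ bins. The resulting sequence satisfies (Hom), and $r_n^*\to\infty$ for every $s\in L^2$.

*Step 3: One scale.* Suppose first that the density is $f_\theta^j$, with $n=n_j$ and $D=D_j$. Then
$$L_m=b_m+n(\nu_ne_m)^2+W,\qquad W=n\sum_{l<D}(P_nw_l)^2.$$
The variable $W$ does not depend on $m$. It has mean $D-1$ and variance at most $2D$.

For $m=(\theta_1,\dots,\theta_j)$, we have $b_m=0$ and $n\mathbb E(\nu_ne_m)^2\le Pe_m^2\le2\sqrt D$. If instead $m_j\ne\theta_j$, then $\zeta_{j,\theta_j}$ is orthogonal to $e_m$, while its inner product with $f_\theta^j$ is $\eta\sqrt{D/n}$. Hence $b_m\ge\eta^2D$. On the event $\{\hat m_j\ne\theta_j\}$ we therefore have
$$\mathcal E_n(\hat m)\ge1+\eta^2-o_{\mathbb P}(1),\qquad\text{uniformly in }\theta.$$

Fix $\theta_1,\dots,\theta_{j-1}$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence and use (19). The divergence between the sample laws for two values of $\theta_j$ is then at most $16\eta^2D^\beta\le\kappa D^\beta/8$. Give $\theta$ independent uniform coordinates. By Fano's inequality,
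$$\mathbb P[\hat m_j=\theta_j]\le\frac{\kappa D^\beta/8+\log2}{\log N_j}\to\frac14.$$

*Step 4: A fixed density.* By (19), replacing $f_\theta^j$ by $f_\theta$ changes the law of the sample by at most $2^{-j}$ in total variation. It also changes each $\sqrt{L_m}$ by at most $2^{-j}$. Thus, for large $j$, the average over $\theta$ of
$$\mathbb P_{f_\theta}\big[\mathcal E_{n_j}(\hat m)\ge1+\eta^2/2\big]$$
is at least $2/3$. By the reverse Fatou lemma, the upper limit of this probability is at least $1/2$ for some $\theta$. Take $s=f_\theta$. ∎

## Appendix B: Key concentration inequalities

**Theorem B.1 (Freedman, 1975).** *Let $(M_j)_{j\le n}$ be a martingale with $M_0=0$. Assume that its increments are bounded by $B$ in absolute value and that their conditional variances sum to at most $\Sigma$. With $h(u)=(1+u)\log(1+u)-u$, for every $x>0$,*
$$\mathbb P\Big[\max_j|M_j|\ge x\Big]\le2\exp\Big[-\frac\Sigma{B^2}h\Big(\frac{Bx}\Sigma\Big)\Big]\le2\exp\Big[-\frac x{2B}\log\Big(1+\frac{Bx}\Sigma\Big)\Big].$$

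**Theorem B.2 (A case of Bernstein's inequality; Vershynin, 2018, Theorem 2.8.1).** *Let $\xi_1,\dots,\xi_d$ be independent, with $\mathbb Ee^{t\xi_l}\le e^{t^2}$ for all real $t$. For $0<\delta\le1$,*
$$\mathbb P\Big[\Big|\sum_l(\xi_l^2-\mathbb E\xi_l^2)\Big|>\delta d\Big]\le2e^{-c\delta^2d}.$$

**Theorem B.3 (Gaussian concentration; Boucheron et al., 2013).** *If $g$ is a standard Gaussian vector and $F$ is $\ell$-Lipschitz, then $\operatorname{Var}F(g)\le\ell^2$ and, for $x>0$,*
$$\mathbb P[F(g)\le\mathbb EF(g)-x]\le e^{-x^2/(2\ell^2)}.$$
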